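# Basic values of optimal sliding regimes in variational problems with scalar argument and a typical criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsirlin's maximum principle for the canonical variational problem with $m$ constraints asserts that an optimal sliding regime has at most $m+1$ basic values. We show that this is false: any relaxed control can be the unique solution of a problem with one integral equation and an entire kernel. We then recover the assertion for a typical criterion, keeping the constraints fixed.

If the kernel is $C^1$ in the outer time on each side of the diagonal, then for a residual and prevalent set of $C^1$ criteria every calm solution satisfies the maximum principle and has at most $r+1$ basic values. Here $r\le m$ counts the components whose jump across the diagonal depends on the control. For smooth Volterra–Fredholm equations of the second kind, the bound $r+1$ holds for all normal solutions and a residual set of $C^\infty$ criteria, where $r$ counts the controlled Volterra components. Smoothness of criteria refers to time and state; in the control they are continuous. Examples show that the bounds are attained and that calmness and normality cannot be omitted.

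## 1. Introduction

Sliding regimes go back to Young and Gamkrelidze; see [2]. In a system of ordinary differential equations the control acts at each instant through finitely many numbers, so Carathéodory's theorem reduces a relaxed control to finitely many basic values.

Tsirlin [1] proposed a canonical problem whose $m$ constraints depend on a second time $\tau$ and include differential, integral and finite equations. His Theorem 1 makes two assertions: an optimal regime has at most $m+1$ basic values, and these values maximize the Lagrange function for some nontrivial multipliers. The argument applies Carathéodory's theorem for a fixed $\tau$, although one control must serve all $\tau$. Examples 1 and 2 below show that both assertions fail as stated.

Under regularity assumptions, multiplier rules are well understood. See Roubíček [3] for Fredholm equations, [4–6] for constrained Volterra equations, and [7] for abstract constraints. The Carathéodory argument survives when the control enters through finitely many functions independent of $\tau$, as in the Hammerstein equations of [8]. For general kernels we know of no valid bound on the number of basic values.

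The closest results concern generic problems. Domínguez Corella and Wachsmuth [9] prove that bang-bang solutions are generic in affine problems, using perturbations with no smoothness in time. Chitour, Jean and Trélat [10] study singular trajectories of generic smooth systems, where the state is finite-dimensional and the vector fields themselves are perturbed.

Here the constraints are fixed and may have infinite-dimensional memory. Only the criterion is perturbed.

* Theorem 1 treats calm solutions of the general canonical problem, including equations of the first kind, when the kernel has finite rank in the control up to a term smooth in $\tau$. For piecewise $C^1$ kernels it gives Tsirlin's bound, or a smaller one, for almost every $C^1$ criterion. This is the class of criteria used in [1].
* Theorem 2 gives the bound for normal solutions of arbitrary smooth equations of the second kind and typical $C^\infty$ criteria. No rank or nondegeneracy condition is imposed on the kernels.

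Several ideas are borrowed. Calmness is due to Clarke [11], and Lemma 1 is standard. The random perturbation in Theorem 1 is in the spirit of the isolation lemma [12]. Lemma 2 is a condition of Goh type [13]; obtaining such conditions with a single multiplier is an idea of Milyutin. Differentiating relations on sets of positive measure is used in [10]. Lemma 3 combines the count of differentially independent outputs in Fliess [14] with the classical category argument for nowhere analytic functions.

## 2. Relaxation of the canonical problem and its calm solutions

### 2.1. The relaxed problem

Let $V$ be a compact set and $A$ a closed convex set, each in a Euclidean space. Let $\mathcal M$ be the set of measurable families $\mu=(\mu_t)_{t\in[0,1]}$ of probability measures on $V$. It is compact and metrizable in the weak* topology of $L^1([0,1];C(V))^*$ [2]. We write $\langle\phi,\mu_t\rangle=\int_V\phi\,d\mu_t$. The points of $\operatorname{supp}\mu_t$ are the *basic values* at time $t$.

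A process is a point $z=(x,a,\mu)$ of $Z=C([0,1];\mathbb R^d)\times A\times\mathcal M$, which carries the product topology. Fix finitely many instants $t_1,t_2,\dots$ and put

$$
I_i(z)=\int_0^1\langle f_i(t,x(t),a,\cdot),\mu_t\rangle\,dt+e_i(x(t_1),x(t_2),\dots,a),\qquad i=0,\dots,q,
$$

$$
J(z)(\tau)=g(\tau,x(\tau),a)+\int_0^1\langle F(\tau,t,x(t),a,\cdot),\mu_t\rangle\,dt\in\mathbb R^m,\qquad \tau\in[0,1].
$$

The functions $f_i,e_i,g$ and their first derivatives in $(x,a)$ are continuous. Let $X_R^0$ be the Banach space of continuous functions on $\{|x|\le R,\ |a|\le R\}\times V$. Let $X_R^1$ be the corresponding space with continuous first derivatives in $(x,a)$. We assume that $\tau\mapsto F(\tau,\cdot)$ is continuous into $L^1([0,1];X_R^1)$ for every $R$. This allows the Heaviside factor $\mathbf 1_{t<\tau}$.

For $1\le s\le\infty$, let $\mathcal H^s$ be the Fréchet space of functions $h(t,x,u)$ whose derivatives in $(t,x)$ of order at most $s$ are jointly continuous. Convergence means locally uniform convergence of these derivatives. For $h\in\mathcal H^s$ consider

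$$
\begin{gathered}
I^h(z)=I_0(z)+\int_0^1\langle h(t,x(t),\cdot),\mu_t\rangle\,dt\to\max,\\
\Phi(z):=(J(z),I_1(z),\dots,I_q(z))=0 .
\end{gathered}\tag{1}
$$

The map $\Phi$ takes values in $C([0,1];\mathbb R^m)\times\mathbb R^q$.

A Borel set $\mathcal G\subset\mathcal H^s$ is *prevalent* [15] if some compactly supported random element $\mathbf h$ satisfies $h+\mathbf h\in\mathcal G$ almost surely, for every $h$.

### 2.2. Calm and normal solutions

A multiplier consists of $\lambda_0\ge0$ and $\lambda=(\Lambda,\lambda_1,\dots,\lambda_q)$, where $\Lambda$ is an $\mathbb R^m$-valued measure on $[0,1]$. Put $S=\lambda_0I^h+\lambda\Phi$ and, suppressing $a$,

$$
H(t,x,u)=\lambda_0(f_0+h)+\sum_{i=1}^q\lambda_if_i+\int F(\tau,t,x,u)\cdot\Lambda(d\tau).
$$

The *maximum principle* at $z^*$ consists of the conditions

$$
\begin{gathered}
S_x(z^*)=0,\qquad S_a(z^*)(a-a^*)\le0\quad(a\in A),\\
\operatorname{supp}\mu_t^*\subset\arg\max_{u\in V}H(t,x^*(t),u)\quad\text{for a.e. }t .
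\end{gathered}\tag{2}
$$

Equivalently, $S'(z^*)(z-z^*)\le0$ for all $z\in Z$.

**Definition.** A feasible $z^*$ is a *calm solution with constant $L$* if it maximizes $I^h-L\|\Phi\|$ over a neighbourhood in $Z$. A local solution of (1) is *normal* if (2) with $\lambda_0=0$ forces $\lambda=0$.

**Lemma 1.** (a) *A calm solution with constant $L$ satisfies (2) with $\lambda_0=1$ and $\|\lambda\|\le L$.*

(b) *If $d=m$ and $g=-x$, every normal local solution is calm.*

The proofs of this lemma and of both theorems are in the Appendix.

## 3. Optimality conditions for sliding regimes with a typical criterion

### 3.1. General canonical constraints

**Theorem 1.** *Let $1\le s\le\infty$. Suppose that*

$$
F=F^0(\tau,t,x,a)+B(\tau,t,x,a)\,b(t,x,a,u)+k(\tau,t,x,a,u),\tag{3}
$$

*where $b$ is continuous with values in $\mathbb R^r$, $B$ is an $m\times r$ matrix, and $\tau\mapsto k(\tau,\cdot)\in L^1([0,1];X_R^0)$ is of class $C^s$ for every $R$. Then there is a prevalent dense $G_\delta$ set of $h\in\mathcal H^s$ for which every calm solution $z^*$ of (1) has the following properties.*

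1. *For almost every $t$ there are at most $r+1$ basic values $u^\nu(t)$, and the vectors $b(t,x^*(t),a^*,u^\nu(t))$ are affinely independent.*
2. *The maximum principle (2) holds with $\lambda_0=1$.*

*The random element in the definition of prevalence can be taken independent of $x$ and polynomial in $u$ of degree at most $r+1$.*

Neither $k$ nor the number $q$ of scalar constraints affects the bound.

**Corollary.** *Suppose that $F$ and $F_\tau$ are continuous on each side of the diagonal $t=\tau$, up to the diagonal. Let $r\le m$ be the number of components of $F$ whose jump across it depends on $u$. Then, for a prevalent dense $G_\delta$ set of $h\in\mathcal H^1$, every calm solution satisfies (2) with $\lambda_0=1$ and has at most $r+1$ basic values almost everywhere.*

Indeed, subtract from $F$ the product of $\mathbf 1_{t<\tau}$ and the jump, regarded as a function of $(t,x,a,u)$. The remainder is continuous and piecewise $C^1$ in $\tau$. By dominated convergence it is $C^1$ as a map into $L^1$, so (3) holds with $s=1$.

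### 3.2. Equations of the second kind

For a piecewise smooth kernel and finite $s$, subtracting $s$ Taylor terms at the diagonal gives (3) with $r\le ms$. This bound grows with $s$ and gives nothing for $C^\infty$ criteria. For equations of the second kind the dependence on $s$ can be removed.

**Theorem 2.** *Let $d=m$, and let the constraint $J(z)=0$ be*

$$
x(\tau)=\int_0^\tau\langle G(\tau,t,x(t),a,\cdot),\mu_t\rangle\,dt+\int_0^1\langle k(\tau,t,x(t),a,\cdot),\mu_t\rangle\,dt .\tag{4}
$$

*In addition to the assumptions of Section 2.1, suppose that $G,k,f_i,e_i$ have jointly continuous derivatives of all orders in $(\tau,t,x)$, with $(\tau,t)\in[0,1]^2$. Suppose that only $r$ of the $m$ components of $G$ depend on $u$.*

*Then for each $1\le s\le\infty$ there is a dense $G_\delta$ set of $h\in\mathcal H^s$ for which every normal local solution of (1), and more generally every calm solution, has the following properties.*

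1. *For almost every $t$ there are at most $r+1$ basic values.*
2. *The maximum principle (2) holds with $\lambda_0=1$. Apart from atoms at the instants $t_l$, the measure $\Lambda$ has the bounded density*

$$
\dot\Lambda(t)=\langle H_x(t,x^*(t),\cdot),\mu_t^*\rangle .\tag{5}
$$

A smooth free term can be included in $k$. If $q=0$ and $k$ does not depend on $x$, then $\Phi_x$ is invertible and every local solution is normal. This covers all smooth Volterra systems without scalar constraints.

We do not claim the continuity of multipliers or the piecewise continuity of weights stated in [1]. In Theorem 2 we do not claim prevalence, and the perturbations are small uniformly in $u$, with no control of derivatives in $u$.

## 4. Examples

**Example 1. There is no bound for an individual criterion.** Let $V=[0,1]$ and

$$
y_\mu(\tau)=\int_0^1\langle\exp(\tau t+e^\tau u),\mu_t\rangle\,dt .
$$

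This function is entire. For $c=1,2,\dots$, the numbers $y_\mu(\ln c+2\pi il)$, $l\in\mathbb Z$, are the Fourier coefficients of $t\mapsto c^t\langle e^{cu},\mu_t\rangle$. The functions $e^{cu}$ and the constants span a dense subspace of $C(V)$. Hence $y_\mu|_{[0,1]}$ determines $\mu$.

For any $\mu^0\in\mathcal M$, the problem

$$
-\int_0^1x^2\,dt\to\max,\qquad x=y_\mu-y_{\mu^0},
$$

therefore has the unique optimal control $\mu^0$. It has the form (4), and the solution is normal. If $\mu_t^0$ is Lebesgue measure, there is a continuum of basic values although $m=1$. The problem is also well posed in the sense of [1], since an error $\delta$ in the constraint changes the value by at most $\delta^2$.

The same happens for Volterra equations. Multiply the kernel by a smooth function of $t$ that is positive on $[0,\frac12)$ and zero afterwards, and integrate over $[0,\tau]$. The values at $\tau\ge\frac12$ then determine $\mu$ on $[0,\frac12]$.

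**Example 2. Calmness and normality are needed.** Let $\mu_t^0$ be Lebesgue measure. The constraint $y_\mu=y_{\mu^0}$ satisfies (3) with $r=0$ and $s=\infty$. Yet $\mu^0$ is the only feasible control, whatever the criterion. In the setting of Theorem 2 the same effect is obtained by adding the constraint $\int x^2dt=0$ to Example 1.

For the constraint $y_\mu=y_{\mu^0}$ and the integrand $|u-\frac12|$ there are no nontrivial multipliers at all. By (2), $H$ must be constant in $u$. Its integral term is analytic in $u$, so $\lambda_0=0$. Differentiating at $u=0$ gives $\int e^{\tau t+\tau}\Lambda(d\tau)=0$ for all $t$, so $\Lambda=0$.

**Example 3. The bound $r+1$ is attained on an open set of criteria.** Let $s\ge2$. Let $V$ be the vertex set of a simplex in $\mathbb R^r$ with $0$ in its interior, and put $\bar u(t)=\langle u,\mu_t\rangle$. Take $f_0=x\cdot u$ and the equation $x=\Gamma\bar u$, where

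$$
\Gamma y(\tau)=\int_0^\tau(\tau-t)y(t)\,dt-\tau\int_0^1(1-t)y(t)\,dt .
$$

The operator $\Gamma$ is symmetric, $(\Gamma y)''=y$, and $\Gamma y$ vanishes at both ends. Solutions exist by compactness and are normal.

On $V$ every $h$ has the form $\alpha(t,x)+\beta(t,x)\cdot u$. Suppose that $\alpha,\beta$ have $C^2$ norm at most $\varepsilon$ on a compact region containing all trajectories. The coefficient of $u$ in $H$ is

$$
\varphi=x+\beta+\Gamma(\bar u+\alpha_x+\beta_x^{\top}\bar u).
$$

Thus $\ddot\varphi=2\bar u+O(\varepsilon)$, and $\varphi(0),\varphi(1)=O(\varepsilon)$. The maximum condition gives $\varphi\cdot\bar u\ge c|\varphi|$ with $c=c(V)>0$. For small $\varepsilon$ it follows that $|\varphi|''\ge c$ wherever $\varphi\ne0$.

Suppose that $\varphi(t_0)\ne0$ for some $t_0\in[\frac14,\frac34]$. Moving from $t_0$ in a direction in which $|\varphi|$ does not decrease, we reach an endpoint with $|\varphi|\ge c/32$. This is impossible for small $\varepsilon$. Hence $\varphi=0$ and $\bar u=O(\varepsilon)$ on $[\frac14,\frac34]$, so all $r+1$ vertices are basic values there. The example satisfies the hypotheses of both theorems.

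**Example 4. The smoothness assumption in Theorem 1 is exact.** Let $s<\infty$, let $V$ be as in Example 3 but in $\mathbb R^N$, and take $I_0=0$ with no state variable. Put

$$
y(\theta)=\int_0^1\mathbf 1_{t<\theta}\frac{(\theta-t)^{s-1}}{(s-1)!}\,\bar u(t)\,dt .
$$

Choose $\kappa\in C_c^\infty(-1,3)$ equal to $1$ on $[0,2]$, and impose the single constraint

$$
J(\tau)=\sum_{i=1}^N(\kappa y_i)(4N\tau-4i+3)=0 .
$$

The summands have disjoint supports. So the only feasible control has $\bar u=0$, and it has $N+1$ basic values.

This solution is calm for every $h=\alpha(t)+\beta(t)\cdot u\in\mathcal H^s$. Indeed, extend $\beta$ to a $C^s$ function vanishing for $\theta\ge2$. Then

$$
\int_0^1\beta\cdot\bar u\,dt=(-1)^s\int_0^2\beta^{(s)}\cdot y\,d\theta\le C\|J\| .
$$

As a map of $\tau$ into $L^1$, the kernel has a Lipschitz derivative of order $s-1$. So if $C^s$ is weakened to $C^{s-1,1}$ in the assumption on $k$, no bound holds even for $m=1$ and $r=0$. Read with $b=u$, $r=N$ and $k=0$, the example also shows that the bound of Theorem 1 is attained for every finite $s$. The bound of the Corollary is attained in the same way by the constraint $\int_0^\tau\bar u\,dt=0$.

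## APPENDIX

### Proof of Lemma 1

We use the minimax theorem [16] in the following form. Consider a function on the product of a compact convex set and a convex set. If it is continuous and affine in the first argument and concave in the second, then $\min\sup=\sup\min$.

The map $\Phi$ is differentiable along segments in $Z$. The remainders are uniform in $\tau$ because $\{F(\tau,\cdot)\}$ is compact in $L^1([0,1];X_R^1)$.

(a) Let $\mathcal C$ be the convex cone generated by $Z-z^*$, and set $\lambda_0=1$. For $\hat z\in\mathcal C$, calmness gives

$$
\min_{\|\lambda\|\le L}S'(z^*)\hat z=(I^h)'(z^*)\hat z-L\|\Phi'(z^*)\hat z\|\le0 .
$$

The ball is weak* compact, so one $\lambda$ serves all $\hat z$. This is (2).

We record a second-order supplement for the setting of Theorem 2 with $h\in\mathcal H^\infty$. Let $\bar z=(\xi,0,v)$ satisfy $\Phi'(z^*)\bar z=0$, with $\mu^*+\varepsilon v\in\mathcal M$ for small $\varepsilon>0$. Expanding along $z^*+\varepsilon\bar z+\varepsilon^2\hat z\in Z$ gives

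$$
\min_{\|\lambda\|\le L}\Big(\tfrac12S''(z^*)[\bar z,\bar z]+S'(z^*)\hat z\Big)\le0 .
$$

Again one $\lambda$ serves all $\hat z$. Since $\mathcal C$ is a cone,

$$
\text{some }\lambda\text{ with }\|\lambda\|\le L\text{ satisfies both (2) and }S''(z^*)[\bar z,\bar z]\le0.\tag{A.1}
$$

(b) Suppose that $z^*$ is not calm. Then there are $z_n\to z^*$ with $I^h(z_n)>I^h(z^*)+n\delta_n$, where $\delta_n=\|\Phi(z_n)\|$. We have $n\delta_n\to0$, and $\delta_n>0$ for large $n$.

The metric
$$\varrho(z,z')=\|x-x'\|+|a-a'|+\operatorname{ess\,sup}_t\|\mu_t-\mu'_t\|$$
is complete on $Z$. Ekeland's principle [17] gives $z_n'$ with $\varrho(z_n',z_n)\le\sqrt n\,\delta_n$ that minimizes $\|\Phi\|+n^{-1/2}\varrho(\cdot,z_n')$. Then $z_n'\to z^*$. Since $I^h$ is $\varrho$-Lipschitz on bounded sets, $I^h(z_n')>I^h(z^*)$ for large $n$. Hence $\Phi(z_n')\ne0$.

Apply the minimax theorem to the negative of the subdifferential of the norm at $\Phi(z_n')$. This gives $\lambda^n$ of norm one with

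$$
\lambda^n\Phi'(z_n')(z-z_n')\le n^{-1/2}\varrho(z,z_n')\qquad(z\in Z).\tag{A.2}
$$

Pass to a weak* convergent subsequence. The corresponding functions $H^n$, with $\lambda_0=0$, converge in the norm of $L^1([0,1];X_R^1)$, because $F$ is a continuous function of $\tau$ with values in that space. So the limit multiplier satisfies (2) with $\lambda_0=0$, and by normality it is zero.

Thus $H^n\to0$ and $\lambda_i^n\to0$. Since $g=-x$, varying only $x$ in (A.2) now gives $\|\Lambda^n\|\to0$. This contradicts $\|\lambda^n\|=1$. ∎

### Proof of Theorem 1

Assertion 2 is Lemma 1(a). For assertion 1 we compare two estimates of the effect of a small random perturbation on the optimal value. For typical $h$ the mean effect is of higher order than the perturbation. Superfluous basic values would make it of first order.

**Step 1. Choice of scales.** Put $s_j=\min(s,j)$ and $\varepsilon_j=4^{-j}$. For a measurable family of signed measures with $\|v_t\|\le1$, put

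$$
Kv(\tau)=\int_0^1\langle k(\tau,t,x(t),a,\cdot),v_t\rangle\,dt .
$$

For $\|x\|,|a|\le j$, the derivatives $(Kv)^{(s_j)}$ are equicontinuous. Suppose that $Kv$ vanishes at the points $i/N$, $i=1,\dots,N$. By Rolle's theorem, each derivative of order at most $s_j$ of each component has a zero in every subinterval of length $(s_j+1)/N$. Hence $\|Kv\|=o(N^{-s_j})$, uniformly in such $v,x,a$.

We can therefore choose $N_j$ so that, with $n_j=jN_j$ and $\sigma_j=2^{-j}n_j^{-s_j}$,

$$
\|x\|,|a|\le j,\quad Kv(i/N_j)=0\ \ (1\le i\le N_j)\quad\Longrightarrow\quad\|Kv\|\le\sigma_j\varepsilon_j^2.\tag{A.3}
$$

Let $\chi_l$ run over the monomials in $u$ of degree at most $r+1$, scaled so that $|\chi_l|\le1$ on $V$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. For $\xi\in\mathbb R^{n_j}$ put

$$
\phi_{ji}(t)=\phi(n_jt-i+1),\qquad h_{jl}[\xi]=\sigma_j\sum_{i=1}^{n_j}\xi_i\,\phi_{ji}(t)\chi_l(u).
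$$

Let $\mathbf h=\sum_{j,l}h_{jl}[\xi^{jl}]$, where all coordinates of all $\xi^{jl}$ are independent and uniform on $[-1,1]$. The series converges in $\mathcal H^s$ uniformly in the coefficients. So the law of $\mathbf h$ has compact support, and this support contains $0$.

**Step 2. The typical set.** Fix a countable base of $Z$ consisting of nonempty open sets $O$ on which $(x,a)$ is bounded. For such an $O$ and an integer $L\ge1$, put

$$
W(h)=\sup_O\,(I^h-L\|\Phi\|),\qquad
\Delta_{jl}(h)=\mathbb E_\eta W(h+\varepsilon_jh_{jl}[\eta])-W(h),
$$

where $\eta$ is uniform on $[-1,1]^{n_j}$. The function $W$ is finite, convex and continuous. Hence $\Delta_{jl}$ is continuous and nonnegative.

Let $\Psi:\mathbb R\to\mathbb R$ be $\ell$-Lipschitz, and let $\xi,\eta$ be independent and uniform on $[-1,1]$. The function $c\mapsto\mathbb E\Psi(\xi+c)$ has the $\ell$-Lipschitz derivative $\frac12(\Psi(c+1)-\Psi(c-1))$. Since $\mathbb E\eta=0$,

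$$
\mathbb E\Psi(\xi+\varepsilon\eta)-\mathbb E\Psi(\xi)\le\ell\varepsilon^2 .
$$

Now $W(h+\mathbf h)$ is $(\sigma_j/n_j)$-Lipschitz in each coordinate of $\xi^{jl}$. Changing these coordinates one at a time gives $\mathbb E\Delta_{jl}(h+\mathbf h)\le\sigma_j\varepsilon_j^2$. By Markov's inequality,

$$
\mathbb P\big(\Delta_{jl}(h+\mathbf h)\ge\sigma_j\varepsilon_j^{3/2}\big)\le2^{-j}.
$$

Let $\mathcal G$ consist of those $h$ for which, for every $O,L,l$,

$$
\Delta_{jl}(h)<\sigma_j\varepsilon_j^{3/2}\quad\text{for infinitely many }j.\tag{A.4}
$$

This is a $G_\delta$ set. By the Borel–Cantelli lemma it contains $h+\mathbf h$ almost surely for every $h$. So it is prevalent and dense.

**Step 3. A variation that preserves $b$.** Let $h\in\mathcal G$, and let a feasible $z=(x,a,\mu)\in O$ maximize $I^h-L\|\Phi\|$ on $O$.

Let $\psi_t^l$ be $\chi_l$ minus its orthogonal projection in $L^2(\mu_t)$ onto the span of $1$ and the components of $b(t,x(t),a,\cdot)$. Using the pseudoinverse of the Gram matrix, we take $\psi_t^l$ continuous in $u$ and measurable in $t$.

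Suppose that all $\psi_t^l$ vanish in $L^2(\mu_t)$. Then every polynomial of degree at most $r+1$ is an affine function of $b$ on $\operatorname{supp}\mu_t$. Such polynomials interpolate arbitrary data at any $r+2$ or fewer points. Hence the values of $b$ at any $r+2$ or fewer distinct points of the support are affinely independent. Since these values lie in $\mathbb R^r$, assertion 1 holds at $t$.

So if assertion 1 fails, there are $l$ and a set $E$ of positive measure on which $\psi_t^l$ is uniformly bounded and $\langle(\psi_t^l)^2,\mu_t\rangle>0$. Put $w_t=c\,\mathbf 1_E(t)\psi_t^l\mu_t$. Choose $c>0$ so small that $\|w_t\|\le1$ and $(x,a,\mu+\vartheta w)\in O$ for every measurable $\vartheta$ with $|\vartheta(t)|\le1$. Then

$$
\langle1,w_t\rangle=0,\qquad\langle b,w_t\rangle=0,\qquad\langle\chi_l,w_t\rangle\ge0,\tag{A.5}
$$

and the last inequality is strict on $E$.

**Step 4. Many almost feasible variations.** Put
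$$\alpha_i=n_j\int\phi_{ji}\langle\chi_l,w_t\rangle\,dt\in[0,1].$$
As $j\to\infty$, the average of the $\alpha_i$ tends to $\int\phi\cdot\int\langle\chi_l,w_t\rangle dt>0$. So there is $\delta>0$ such that, for all large $j$, the set $\mathcal I=\{i:\alpha_i\ge\delta\}$ has $n\ge\delta n_j$ elements.

For $\theta\in\mathbb R^{\mathcal I}$, let $v=(\delta\theta_i/\alpha_i)w$ on $((i-1)/n_j,i/n_j)$ for $i\in\mathcal I$, and let $v=0$ elsewhere. Let $\Theta$ be the subspace of those $\theta$ for which

* $Kv$ vanishes at the nodes in (A.3), and
* adding $v$ to $\mu$ changes none of $I^h,I_1,\dots,I_q$.

Its codimension is at most $mN_j+q+1$, which is at most $n/2$ for large $j$.

For $\theta\in\Theta$ with $\|\theta\|_\infty\le1$, relations (3), (A.3) and (A.5) give $\|\Phi(x,a,\mu+v)\|\le\sigma_j\varepsilon_j^2$. Therefore

$$
W(h+\varepsilon_jh_{jl}[\eta])\ge W(h)+\varepsilon_j\!\int\langle h_{jl}[\eta],\mu_t\rangle dt+\frac{\sigma_j\varepsilon_j\delta}{n_j}\max_{\theta\in\Theta,\ \|\theta\|_\infty\le1}\sum_{i\in\mathcal I}\eta_i\theta_i-L\sigma_j\varepsilon_j^2 .
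$$

The integral has mean zero. By duality, the maximum is the $\ell^1$ distance from $\eta|_{\mathcal I}$ to $\Theta^\perp$.

Put $\beta=10^{-3}$. If this distance is at most $\beta n$, a nearest point has $\ell^1$ norm at most $2n$. Since $\dim\Theta^\perp\le n/2$, the ball of radius $2n$ in $\Theta^\perp$ has a $\beta n$-net with at most $(5/\beta)^{n/2}$ points. An $\ell^1$ ball of radius $2\beta n$ has probability at most $(2\beta n)^n/n!\le(2e\beta)^n$. Thus the distance is at most $\beta n$ with probability at most $(2e\sqrt{5\beta})^n<\frac12$.

The mean distance is consequently at least $\beta n/2$. For all large $j$ we obtain

$$
\Delta_{jl}(h)\ge\tfrac12\beta\delta^2\sigma_j\varepsilon_j-L\sigma_j\varepsilon_j^2 .
$$

This contradicts (A.4). ∎

### Two lemmas for Theorem 2

In the setting of Theorem 2, a feasible $x$ is Lipschitz, with a constant depending only on bounds for $x$ and $a$. The equation $S_x=0$ gives (5), so assertion 2 follows from Lemma 1. From now on $a$ is suppressed.

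Given distinct $u_0,\dots,u_N\in V$ and a function $f$ of $u$, write $[f]$ for the matrix with columns $f(u_\nu)-f(u_0)$, $\nu=1,\dots,N$. Along a process put

$$
b_l(t)=[\partial_\tau^lG(t,t,x(t),\cdot)],\qquad [H_x](t)=[H_x(t,x(t),\cdot)] .
$$

Both are $m\times N$ matrices.

**Lemma 2.** *Let $h\in\mathcal H^\infty$ and let $z$ be a calm solution with constant $L$. Let $E\subset(0,1)$ be a measurable set that consists of its density points and contains no instant $t_l$. Suppose that on $E$ all weights $\mu_t(\{u_\nu\})$ are at least $\delta>0$, and that $b_l=0$ on $E$ for $l<j$. Then some multiplier with $\lambda_0=1$ and $\|\lambda\|\le L$ satisfies (2) and*

$$
b_j(t)^{\top}[H_x](t)\,p=0\qquad\text{for all }t\in E,\ p\in\ker b_j(t).\tag{A.6}
$$

*Proof.* The first component of $\Phi_x$ is $-\mathrm{Id}$ plus a compact operator. So the range of $\Phi_x$ is closed and has finite codimension. The set $\mathcal L$ of multipliers satisfying (2) with $\lambda_0=1$ and $\|\lambda\|\le L$ is therefore finite-dimensional. It is also nonempty, convex and compact.

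Suppose that (A.6) fails for every $\lambda\in\mathcal L$. By compactness, finitely many of the scalar equations in (A.6) already have no common solution in $\mathcal L$. They are affine in $\lambda$. Separation therefore gives finitely many $t^i\in E$, $p_i\in\ker b_j(t^i)$ and $p_i'\in\mathbb R^N$ with

$$
\sum_i\big([H_x](t^i)p_i\big)\cdot\big(b_j(t^i)p_i'\big)\ge1\qquad(\lambda\in\mathcal L).\tag{A.7}
$$

For small $\varepsilon$ the intervals $T_i=(t^i+(i-1)\varepsilon,\ t^i+i\varepsilon)$ are disjoint. Let $\theta\in(0,1)$ be the rescaled variable on each. To a tuple $\omega=(\omega_i)$ of functions in $L^2([0,1];\mathbb R^N)$ associate the function $y$ equal to $\mathbf 1_E(t)\omega_i(\theta)$ on $T_i$ and to zero elsewhere. Put

$$
v_t=\sum_{\nu=1}^Ny_\nu(t)(\delta_{u_\nu}-\delta_{u_0}).
$$

Let $\mathcal Y_\varepsilon$ be the subspace of tuples for which $\Phi_\mu v\in\operatorname{Im}\Phi_x$ and

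$$
\int_{T_i}P(t,x(t))\,y(t)\,dt=0\quad\text{for all }i\text{ and all polynomials }P\text{ of degree}\le j.\tag{A.8}
$$

Its orthogonal complement has dimension bounded independently of $\varepsilon$ and consists of bounded functions. Along a sequence $\varepsilon\to0$, orthonormal bases of these complements converge weakly. Let $\mathcal Y_0$ be the orthogonal complement of the limits. Every bounded $\omega\in\mathcal Y_0$ is the $L^2$ limit of its projections $\omega^\varepsilon\in\mathcal Y_\varepsilon$, and each projection is a bounded function.

Let $\mathcal J$ denote integration from $0$, and put

$$
Q_\lambda(\omega)=\sum_i\int_0^1\big([H_x](t^i)\,\omega_i\big)\cdot\big(b_j(t^i)\,\mathcal J^{j+1}\omega_i\big)\,d\theta .
$$

The scalar functions $\alpha\in L^\infty$ for which both $(\alpha p_i)$ and $(\alpha p_i')$ lie in $\mathcal Y_0$ form a subspace of finite codimension. Since $\mathcal J^{j+1}$ is injective, it cannot map this subspace into its finite-dimensional annihilator. So the subspace contains $\alpha,\beta$ with $\int\alpha\,\mathcal J^{j+1}\beta=1$.

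Take $\omega_i=c\alpha p_i+\beta p_i'$. By (A.7) and $b_j(t^i)p_i=0$, we have $Q_\lambda(\omega)\ge c-C$ on $\mathcal L$, with $C$ independent of $c$. Fix $c$ so that $Q_\lambda(\omega)\ge1$ on $\mathcal L$.

Form $y$ and $v$ from $\omega^\varepsilon$, so that $\int|y|=O(\varepsilon)$. By (A.8) and Taylor's formula in $(t,x)$,
$$\int_{T_i}[f(t,x(t),\cdot)]\,y\,dt=O(\varepsilon^{j+2})$$
when $f$ is $G(\tau,\cdot)$, $k(\tau,\cdot)$ or one of $f_1,\dots,f_q$, uniformly in $\tau$. For $\tau\in T_i$ and $t\in E\cap T_i$, Taylor's formula in $\tau$ gives

$$
[G(\tau,t,x(t),\cdot)]=\frac{(\tau-t)^j}{j!}\,b_j(t^i)+O(\varepsilon^{j+1}).
$$

Since $t^i$ is a density point of $E$, the function $\xi^0=J_\mu v$ satisfies, uniformly,

$$
\xi^0=\varepsilon^{j+1}\big(b_j(t^i)\mathcal J^{j+1}\omega_i(\theta)+o(1)\big)\ \text{ on }T_i,\qquad \xi^0=O(\varepsilon^{j+2})\ \text{ elsewhere}.
$$

In $\Phi'(z)(\xi^0,0,v)$ the term $-\xi^0$ cancels $J_\mu v$. What remains has norm $O(\varepsilon^{j+2})$ and lies in $\operatorname{Im}\Phi_x$. By the open mapping theorem there is $\xi=\xi^0+O(\varepsilon^{j+2})$ such that $\bar z=(\xi,0,v)$ satisfies $\Phi'(z)\bar z=0$.

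By (5), $[H_x]$ is Lipschitz near each $t^i$, uniformly on $\mathcal L$. Hence, uniformly on $\mathcal L$,

$$
\begin{aligned}
S''(z)[\bar z,\bar z]&=2\int\xi\cdot[H_x]y\,dt+O\Big(\|\xi\|_{L^2}^2+\sum_l|\xi(t_l)|^2\Big)\\
&=2\varepsilon^{j+2}\big(Q_\lambda(\omega)+o(1)\big).
\end{aligned}
$$

For small $\varepsilon$ this is positive for every $\lambda\in\mathcal L$. Small multiples of $v$ are admissible, because $y$ is bounded and the weights are at least $\delta$ on $E$. This contradicts (A.1). ∎

The next lemma says that a system with $\kappa$ inputs cannot maintain $\kappa+1$ independent relations with a typical smooth signal, even if it has infinitely many state variables.

**Lemma 3.** *Fix integers $D>\kappa\ge0$, numbers $M_1,M_2,\dots$, and polynomials $P_1,P_2,\dots$ with rational coefficients in the variables $\zeta=(\zeta_1,\zeta_2,\dots)$, $w\in\mathbb R^\kappa$ and $\pi\in\mathbb R^D$. Call $\pi\in C^\infty([0,1];\mathbb R^D)$ exceptional if there are an uncountable set $E\subset(0,1)$ and functions $\zeta_i,w$ on $[0,1]$ such that, at every $t\in E$,*

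* *each $\zeta_i$ is differentiable, $|\zeta_i(t)|\le M_i$ and $\dot\zeta_i(t)=P_i(\zeta(t),w(t),\pi(t))$;*
* *the components of $\pi(t)$ have transcendence degree at most $D-\kappa-1$ over the field $\mathbb Q(\zeta(t))$.*

*Then the exceptional functions form a meagre set.*

*Proof.* Let $\pi$ be exceptional. There are countably many rational polynomials in the functions $\zeta_i$ and the derivatives of $\pi$. For each of them, the zeros at which its derivative exists and is nonzero are isolated, hence countable. So we can choose $t_0\in E$ such that any of these polynomials that vanishes at $t_0$ also has zero derivative there.

Evaluate all quantities at $t_0$. Differentiation then induces a well-defined derivation $\partial$ from the field $K=\mathbb Q(\zeta,\pi,\dot\pi,\dots)$ into $\mathbb R$.

Let $w'$ be a maximal subfamily of the components of $w$ that is algebraically independent over $K$. Put $\partial w'=0$ and extend $\partial$ to the algebraic extension $K(w)$ of $K(w')$. Then $\partial$ maps $K(w)$ into itself. Put
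$$K_n=\mathbb Q(\zeta,w',\pi,\dots,\pi^{(n)}),$$
and choose $n_0$ such that $w$ is algebraic over $K_{n_0}$.

Choose among the components of $\pi$ a transcendence basis $\rho$ over $\mathbb Q(\zeta)$. Let $L_n$ be the algebraic closure in $K(w)$ of $\mathbb Q(\zeta,\partial^iw,\partial^i\rho:\ i\le n)$. Both $\pi$ and $\partial\zeta$ lie in $L_0$. Hence $\partial L_n\subset L_{n+1}$ and $K_n\subset L_n$. Consequently

$$
\operatorname{trdeg}\big(K_n/\mathbb Q(\zeta)\big)\le(D-1)(n+1).
$$

So $\operatorname{trdeg}(K_n/K_{n-1})<D$ for some $n>n_0$. Thus some $\pi_l^{(n)}$ is algebraic over $K_{n-1}(\pi_{l'}^{(n)}:l'\ne l)$.

Let $y$ be this $\pi_l^{(n)}$ or a component of $w$ outside $w'$. Clear denominators in its minimal polynomial over the field just named, or over $K_{n_0}$, respectively. This gives a rational polynomial relation $R_y=0$ between $y$ and finitely many generators $c$ of that field, with $\partial R_y/\partial y\ne0$. Therefore

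$$
\partial y=-\Big(\frac{\partial R_y}{\partial y}\Big)^{-1}\sum_c\frac{\partial R_y}{\partial c}\,\partial c.\tag{A.9}
$$

Let $\eta$ be the finite list consisting of $w$, of $\pi_l,\dots,\pi_l^{(n)}$, and of the reciprocals in (A.9). Let $\hat\pi$ be the list of all derivatives of the components $\pi_{l'}$, $l'\ne l$, including order zero. By (A.9), the inequality $n>n_0$ and the rule $\partial(1/c)=-(1/c)^2\partial c$, every entry of $\partial\eta$ is a rational polynomial in $(\zeta,\eta,\hat\pi)$. The same holds for $\partial\zeta$ and $\partial\hat\pi$. Iterating,

$$
\pi_l^{(i)}(t_0)=\Psi_i(\zeta,\eta,\hat\pi)\qquad(i\ge0).
$$

The whole sequence of polynomials $(\Psi_i)$ is determined by the fixed $P_i$ and finitely many rational polynomials. So only countably many such sequences occur.

Fix $l$, one such sequence, and an integer $C$. Let $C_i(\pi)$ be the maximum of $|\Psi_i(\zeta,\eta,\hat\pi(t))|$ over $|\zeta_k|\le M_k$, $|\eta|\le C$ and $t\in[0,1]$. It is continuous in $\pi$ and independent of $\pi_l$. Every exceptional $\pi$ lies in one of the countably many closed sets

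$$
\{\pi:\ \text{for some }t,\ |\pi_l^{(i)}(t)|\le C_i(\pi)\text{ for all }i\}.
$$

Each of these sets has empty interior. To see this, add $\Omega^{1/2-i}\sin\Omega t$ to $\pi_l$. As $\Omega\to\infty$ this term tends to zero in $C^{i-1}$, while the larger of its derivatives of orders $i$ and $i+1$ tends to infinity in modulus, uniformly in $t$. Here $i$ can be arbitrarily large. ∎

### Proof of Theorem 2

It remains to prove assertion 1 for calm solutions.

**Step 1. Closed exceptional sets.** Fix an integer $L\ge1$ and two sets $O',O$ of the countable base of $Z$ with $\overline{O'}\subset O$. Fix functions $\phi_0,\dots,\phi_{r+1}$ with disjoint supports, each of the form $(\rho-|u-c|)_+$ with rational $\rho,c$.

Let $\mathcal B$ be the set of $h\in\mathcal H^s$ for which some feasible $z\in\overline{O'}$ maximizes $I^h-L\|\Phi\|$ on $O$ and satisfies

$$
\int_0^1\min_i\langle\phi_i,\mu_t\rangle\,dt\ge1/L.\tag{A.10}
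$$

If assertion 1 fails for $h$, then $h$ lies in one of these countably many sets.

The feasible processes in $\overline{O'}$ form a compact set, by the Arzelà–Ascoli theorem. The left side of (A.10) is upper semicontinuous, since it is the infimum of the continuous functionals $\int\langle\phi_{i(t)},\mu_t\rangle dt$ over measurable $i(t)$. Hence $\mathcal B$ is closed.

Since $\mathcal H^\infty$ is dense in $\mathcal H^s$, it suffices to approximate a given $h^0\in\mathcal H^\infty$ by functions outside $\mathcal B$.

**Step 2. Reduction to finitely many control values.** For $z\in O$, $\lambda_0=1$ and $\|\lambda\|\le L$, the functions $H$ formed with $h^0$ have a common modulus of continuity $\varpi$ in $u$. We take $\varpi$ continuous and nondecreasing, with $\varpi(0)=0$ and $\varpi(\rho)\ge\rho$.

Choose a finite set $V_0\subset V$ and Lipschitz functions $\vartheta_v$, $v\in V_0$, equal to $1$ at $v$ and to $0$ at the other points of $V_0$. Put

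$$
\tilde h=h^0-3\varpi(\operatorname{dist}(u,V_0)),\qquad
h^\pi=\tilde h+\sum_{v\in V_0}\vartheta_v(u)\big(\pi_v^0(t)+\pi_v^1(t)\cdot x\big),
$$

where $\pi\in C^\infty([0,1];\mathbb R^D)$ and $D=(m+1)|V_0|$.

If $V_0$ is a fine net, $\tilde h$ is as close to $h^0$ as desired. Fix such a net. For $\pi$ near $0$, the last sum is $1$-Lipschitz in $u$ on the bounded range of $x$. Replacing $u\notin V_0$ by a nearest point of $V_0$ then strictly increases the function $H$ formed with $h^\pi$.

Suppose that $h^\pi\in\mathcal B$ for such a $\pi$, with process $z$. We shall show that $\pi$ is exceptional for one of finitely many systems of the kind in Lemma 3, none of which depends on $\pi$. This will finish the proof, since arbitrarily small $\pi$ avoid all these meagre sets.

By Lemma 1(a), $\mu_t$ is supported in $V_0$ for almost every $t$. By (A.10), there are distinct $u_0,\dots,u_N\in V_0$ with $N\ge r+1$, and a set $E$ of positive measure, on which

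$$
\mu_t=\sum_{\nu=0}^N\gamma_\nu(t)\delta_{u_\nu},\qquad\gamma_\nu(t)\ge\delta>0 .
$$

Shrinking $E$, we may assume that it consists of density points, avoids the instants $t_l$ and the endpoints, and satisfies one of the following:

* **(A)** for some $j$, we have $b_l=0$ for $l<j$ and $b_j\ne0$ throughout $E$;
* **(B)** all $b_l$ vanish on $E$.

In case (A) take the multiplier of Lemma 2. In case (B) take the multiplier of Lemma 1(a).

**Step 3. Equations for the memory.** Let $\alpha$ range over multi-indices in $(\tau,t,x)$ and $\beta$ over multi-indices in $(t,x)$. Define

$$
X_l(t)=\int_0^t\langle\partial_\tau^lG(t,t',x(t'),\cdot),\mu_{t'}\rangle\,dt'+\int_0^1\langle\partial_\tau^lk(t,t',x(t'),\cdot),\mu_{t'}\rangle\,dt',
$$

$$
G_\nu^\alpha(t)=(\partial^\alpha G)(t,t,x(t),u_\nu),
$$

$$
Y_\nu^\beta(t)=\partial^\beta\Big(f_0+\tilde h+\sum_{i\ge1}\lambda_if_i\Big)+\int_{(t,1]}\partial^\beta G\cdot\Lambda(d\tau)+\int_{[0,1]}\partial^\beta k\cdot\Lambda(d\tau).
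$$

In the last formula the arguments other than $\tau$ are $(t,x(t),u_\nu)$. Note that $X_0=x$.

Since $\|\lambda\|\le L$, each of these functions has a bound that depends only on its indices, the fixed data, $O$, $L$ and $\tilde h$. In particular, the bounds do not depend on $\pi$.

Write $\alpha+t$ for one more derivative in $t$, and similarly for $\tau$ and $x$. By (5), almost everywhere on $E$,

$$
\begin{aligned}
\dot X_l&=X_{l+1}+\sum_\nu\gamma_\nu G_\nu^{l\tau},\\
\dot G_\nu^\alpha&=G_\nu^{\alpha+\tau}+G_\nu^{\alpha+t}+G_\nu^{\alpha+x}\dot X_0,\\
\dot Y_\nu^\beta&=Y_\nu^{\beta+t}+Y_\nu^{\beta+x}\cdot\dot X_0-G_\nu^\beta\cdot\dot\Lambda,\\
\dot\Lambda&=\sum_\nu\gamma_\nu\big(Y_\nu^{x}+\pi_{u_\nu}^1\big).
\end{aligned}\tag{A.11}
$$

The maximum condition shows that, almost everywhere on $E$,

$$
Y_\nu^0+\pi_{u_\nu}^0+\pi_{u_\nu}^1\cdot X_0\quad\text{does not depend on }\nu.\tag{A.12}
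$$

**Step 4. Case (A).** Let $\zeta$ list the components of all $X_l,G_\nu^\alpha,Y_\nu^\beta$, and let $w=(\gamma_1,\dots,\gamma_N)$. After substituting for $\gamma_0$, $\dot X_0$ and $\dot\Lambda$, the equations (A.11) have the form required in Lemma 3, with $\kappa=N$.

The $N$ relations (A.12) express $\pi^0_{u_1},\dots,\pi^0_{u_N}$ through $\zeta$ and the other components of $\pi$. We need one more relation.

At most $r$ rows of $b_j(t)$ are nonzero, and $r<N$. So its kernel contains a nonzero vector $p$ with entries in $\mathbb Q(\zeta(t))$. Let $c$ be a nonzero column of $b_j(t)$. Then (A.6) gives

$$
\sum_{\nu=1}^Np_\nu\,c\cdot\big(Y_\nu^x-Y_0^x+\pi_{u_\nu}^1-\pi_{u_0}^1\big)=0 .
$$

This is a nontrivial affine relation over $\mathbb Q(\zeta(t))$ among the components of $\pi^1(t)$. So the transcendence degree of $\pi(t)$ is at most $D-N-1$, and $\pi$ is exceptional.

**Step 5. Case (B).** Now $G_\nu^{l\tau}$ is independent of $\nu$ on $E$, so the weights disappear from the first two lines of (A.11). These two lines then define a derivation $c\mapsto c'$ on the ring of integer polynomials in the components of the $X_l$ and $G_\nu^\alpha$. It agrees with the time derivative almost everywhere on $E$.

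Define elements $c_{i\beta}$ of this ring, finitely many for each $i$, by $\sum_\beta c_{0\beta}\partial^\beta=1$ and

$$
\sum_\beta c_{i+1,\beta}\,\partial^\beta=\sum_\beta\Big(c_{i\beta}'+c_{i\beta}\,(\partial_t+X_0'\cdot\partial_x)\Big)\partial^\beta .
$$

Put

$$
U_i=\sum_\beta c_{i\beta}\big(Y_1^\beta-Y_0^\beta\big),\qquad
R_{il}=\sum_\beta c_{i\beta}\big(G_1^{\beta+l\tau}-G_0^{\beta+l\tau}\big).
$$

By (A.11), almost everywhere on $E$,

$$
\dot R_{il}=R_{i+1,l}+R_{i,l+1},\qquad\dot U_i=U_{i+1}-R_{i0}\cdot\dot\Lambda .
$$

All $R_{0l}$ vanish on $E$. A Lipschitz function has zero derivative almost everywhere on its zero set. By induction on $i$, all $R_{il}$ therefore vanish almost everywhere on $E$, and so $\dot U_i=U_{i+1}$ there.

Let $\zeta$ list the components of all $X_l,G_\nu^\alpha,U_i$. They satisfy a system as in Lemma 3 with $\kappa=0$, with bounds independent of $\pi$. By (A.12),

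$$
U_0+\pi_{u_1}^0-\pi_{u_0}^0+(\pi_{u_1}^1-\pi_{u_0}^1)\cdot X_0=0 .
$$

So the transcendence degree of $\pi(t)$ is at most $D-1$, and $\pi$ is exceptional.

Once $O$, $L$ and $\tilde h$ are fixed, the polynomials and bounds in Steps 4 and 5 depend only on the case and on the choice of $u_0,\dots,u_N\in V_0$. There are finitely many such choices. Thus $\mathcal B$ is nowhere dense, and Baire's theorem completes the proof. ∎
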